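# Clipped noisy images: Gaussianization of binned samples and the limits of declipping

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider an intensity $y$ corrupted by Gaussian noise of known standard deviation $\sigma(y)$ and clipped to $[0,1]$. Foi's homomorphic transformations pass such data to filters for white Gaussian noise. They are known to be invertible under a concavity condition on $\sigma$, but the transformed noise is only approximately Gaussian, and its variance collapses under saturation. We prove that $m\ge C\log(1/\delta)$ independent samples of one intensity can be mapped, by a randomized transformation, to within total variation $\delta$ of $\mathcal N(\mu(y),1)$, with $\mu$ bounded and strictly increasing. Concavity is replaced by positivity, continuous differentiability, and a growth condition at the open ends of the intensity range. This covers $\sigma^2=ay+b$ with $\sigma(0),\sigma(1)>0$ at all exposures.

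The retained fraction of the Fisher information is at least $(1-\eta)^2\min\{1,m\omega(y)/(C\log(1/\delta))\}$. Here $\eta>0$ is arbitrary, $C$ depends on $\eta$ and the noise model, and $\omega(y)$ is the smaller of the probabilities of escaping the two clippings. A converse, in integrated form, shows that this loss under saturation is unavoidable up to a constant factor. Under a further smoothness condition on $\sigma$, the result extends to single images that vary slowly within bins.

*Key words:* denoising; clipping; censoring; overexposure; variance stabilization; Gaussianization; Fisher information.

## 1. Introduction

Most denoising filters assume additive white Gaussian noise, while the noise of a sensor is signal-dependent and clipped. Foi [1], building on the model of [2], connects the two in three steps. A pointwise transformation $f$ is applied to the clipped data $\tilde z$, the result is filtered, and the mapping $y\mapsto E\{f(\tilde z)\}$ is inverted. The inversion recovers intensities beyond the acquisition range, which is called declipping.

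The mathematical results of [1] show that this procedure is well defined. The relevant expectations are increasing if $\sigma$ is concave and its domain is suitably placed (Propositions A.1.1 and A.1.7 there). The transformation $f$ is bounded if $\sigma^2=ay+b$ with $\sigma(0),\sigma(1)>0$ (Proposition A.3.6). Constant variance and Gaussianity are treated as approximations, and the instability of the inversion is left as a problem for future work.

We strengthen these results for a transformation that acts on a bin of $m$ samples and uses auxiliary randomness. For the class of $\sigma$ in Definition 2.1, which requires no concavity, the mean is again bounded and increasing. In addition, the noise is standard Gaussian up to a prescribed error $\delta$, however strong the overexposure. Almost all information is retained as long as a bin is expected to hold $C\log(1/\delta)$ samples that escape each clipping. Beyond this level the retained fraction falls in proportion to that number, and no transformation can prevent the fall. The converse also shows that binning is necessary.

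Later work in imaging developed exact unbiased inverses [3], stabilization combined with binning [4], and learned Gaussianization [5]. In statistics, regular regression models are asymptotically equivalent to Gaussian ones on the scale of Fisher arc length [6], and binning followed by stabilization gives practical reductions [7]. These results concern nondegenerate families, whereas a clipped distribution collapses to a point under saturation. A related failure of Gaussian approximation for small densities is shown in [8]. The closest nonasymptotic results are those of Lou, Bresler and Pananjady [9, 10]. They treat Laplace, Erlang, uniform and Gaussian sources, and allow the signal-to-noise ratio to decrease polylogarithmically in $1/\delta$. We know of no earlier guarantee of this kind for clipped data that is uniform through saturation.

Several of our tools are borrowed. Sampling from the positive part of a signed kernel is the method of [9]. Our signed kernel uses the Poisson product estimator (see [11]), and we bound its negative part by the saddle-point method [12]. Localization by a pilot estimate is classical, and the expansion used for single images is an elementary form of one in [13]. The step specific to clipping is a decomposition into scales, which lets the block length follow the saturation level without changing the output mean.

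Section 2 fixes the model, Section 3 states the results, and Section 4 gives examples. Section 5 discusses limitations. The main proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Noise model and clipping

For $y$ in an interval $Y$, let
$$z=y+\sigma(y)\xi,\qquad \xi\sim\mathcal N(0,1),\qquad \tilde z=\max\{0,\min\{z,1\}\}.$$
The function $\sigma$ is known. With $\phi$ and $\Phi$ the standard normal density and distribution function, put
$$p(y)=P\{\tilde z<1\}=\Phi\Big(\frac{1-y}{\sigma(y)}\Big),\qquad q(y)=P\{\tilde z>0\}=\Phi\Big(\frac{y}{\sigma(y)}\Big),\qquad \omega=\min\{p,q\}.$$

Let $\ell$ be the score of $\tilde z$, that is, the derivative in $y$ of its log-likelihood. The Fisher information is $I(y)=E\{\ell^2\}$, and $\Gamma$ denotes a primitive of $\sqrt I$. Thus $m$ samples carry the information $mI(y)$, while a $\mathcal N(\mu(y),1)$ variable carries $\mu'(y)^2$.

### 2.2. Conventions

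**Definition 2.1.** The function $\sigma$ is *admissible* on a nondegenerate interval $Y$ if it is positive and $C^1$ on $Y$, and each end of $Y$ is closed or saturating. An end is *closed* if its endpoint belongs to $Y$. The upper end is *saturating* if
$$\frac{y-1}{\sigma(y)}\to+\infty\quad\text{and}\quad\limsup\frac{(y-1)\sigma'(y)}{\sigma(y)}<1\qquad\text{as }y\to\sup Y. \tag{1}$$
The lower end is saturating if $-y/\sigma(y)\to+\infty$ and $\limsup y\sigma'(y)/\sigma(y)<1$ as $y\to\inf Y$.

The reflection $y\mapsto1-y$ exchanges the two ends. We write $d_{\rm TV}$ for total variation distance, $L=\log(1/\delta)$, and $s\vee t=\max\{s,t\}$. A *transformation* of $m$ samples is a measurable function of those samples and of independent auxiliary randomness. It may not depend on $y$.

### 2.3. Monotonicity of the clipped expectation

Inverting $E\{\tilde z\}$, as in [1], does require a condition on the shape of $\sigma$. The exact condition, uniformly in the noise level, is the following.

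**Proposition 2.2.** Let $\sigma$ be positive and $C^1$ on $Y$. The expectation $E\{\tilde z\}$ is strictly increasing for every standard-deviation function $c\sigma$, $c>0$, if and only if $(y-\frac12)/\sigma(y)$ is nondecreasing.

*Proof.* Differentiate $E\{\tilde z\}=\int_0^1\Phi\big((y-\zeta)/(c\sigma(y))\big)\,d\zeta$. The derivative has the sign of $H(e_c)$, where
$$H(\zeta)=\sigma(y)+\sigma'(y)(\zeta-y),\qquad e_c=E\{z\mid0<z<1\}.$$
By the symmetry of the normal density, $e_c$ lies strictly between $\frac12$ and $y$, unless all three coincide. Also, $e_c\to\frac12$ as $c\to\infty$. Since $H$ is affine and $H(y)>0$, we have $H(e_c)>0$ for all $c$ if $H(\frac12)\ge0$, and $H(e_c)<0$ for large $c$ otherwise. Finally, $H(\frac12)/\sigma^2$ is the derivative of $(y-\frac12)/\sigma$. $\square$

Concavity with $\frac12\in Y$ gives $H(\frac12)\ge\sigma(\frac12)$, which recovers the sufficient condition of [1]. The transformation below needs neither condition.

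## 3. Gaussianization and denoising of clipped signals

### 3.1. The transformation

**Theorem 3.1.** Let $\sigma$ be admissible on $Y$ and let $0<\eta<1$. There is a constant $C=C(\sigma,Y,\eta)$ with the following property. For every $0<\delta\le\frac12$ and every integer $m\ge CL$, there are a transformation $W$ of $m$ independent copies of $\tilde z$ and a bounded $C^1$ function $\mu$ such that, for all $y\in Y$,
$$d_{\rm TV}\big(W,\mathcal N(\mu(y),1)\big)\le\delta, \tag{2}$$
$$\mu'(y)\ge(1-\eta)\sqrt{mI(y)}\;\min\Big\{1,\sqrt{\frac{m\omega(y)}{CL}}\Big\}>0. \tag{3}$$
Moreover, $\mu'\ge(1-\eta)\sqrt{mI}$ on a nonempty compact interval $Y_*\subseteq Y$ that contains every $y$ with $m\omega(y)\ge CL$.

The function $\mu$ takes the place of $E\{f(\tilde z)\}$ in [1]. Like that function, it is obtained from expectations of bounded statistics, so it can be tabulated in advance.

### 3.2. Limits of any transformation

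**Theorem 3.2.** Let $\sigma$ be admissible on $Y$. Suppose that a transformation $W$ of $m\ge1$ independent copies of $\tilde z$ satisfies $d_{\rm TV}(W,\mathcal N(\nu(y),1))\le\delta$ for all $y\in Y$, where $\nu$ is any function.

(a) If $|\Gamma(y)-\Gamma(y')|=h/\sqrt m\le\pi$, then
$$\exp\big(-\tfrac18(\nu(y)-\nu(y'))^2\big)\ge\cos^m\big(h/(2\sqrt m)\big)-2\sqrt{2\delta}.$$

(b) There is an absolute constant $\delta_0>0$ such that, if $0<\delta\le\delta_0$, $p(y)\le\frac12$, $mp(y)\le L/8$ and $mp(y')\le\delta$, then
$$|\nu(y')-\nu(y)|\le\frac{2mp(y)+\delta^{1/8}}{\sqrt L}. \tag{4}$$
The same holds with $q$ in place of $p$.

For fixed $h$, letting $m\to\infty$ and $\delta\to0$ in (a) gives $|\nu(y)-\nu(y')|\le h+o(1)$. Hence the factor $1-\eta$ in (3) cannot be replaced by a constant above 1.

To compare (b) with (3), suppose that the upper end is saturating, and recall that $I\ge p'^2/p$. For $y$ near that end with $mp(y)\le CL$, integration of (3) gives
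$$\sup_Y\mu-\mu(y)\ge(1-\eta)\,\frac{mp(y)}{\sqrt{CL}}.$$
This matches (4) up to a constant factor when $\delta^{1/8}\le mp(y)\le L/8$. A lossless transformation would instead give
$$\sqrt m\,\big(\sup_Y\Gamma-\Gamma(y)\big)\ge2\sqrt{mp(y)}.$$
Thus the factor $\sqrt{m\omega/L}$ in (3) is necessary, in this integrated sense.

Taking $y=1$, when it belongs to $Y$, shows that $m$ must be at least of order $L$ if a fixed fraction of the overexposed range is to be retained. In particular, a pointwise transformation ($m=1$) that is Gaussian to accuracy $\delta$ compresses all intensities $y\ge1$ into an interval of length $O(L^{-1/2})$. For $\delta=0$ and any finite $m$, the mean is constant on those intensities.

### 3.3. Noise removal and output declipping

Divide independent observations $\tilde z(x)$, with intensities $y(x)$, into $N$ disjoint bins of $m$ samples. Let $\bar y(k)$ be the average intensity in bin $k$, and let $d_k$ be the largest deviation from it. For $m$ exposures of a static scene, a bin holds the readings of one pixel and $d_k=0$. For a single image, a bin is a patch.

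Shuffle each bin uniformly at random and apply Theorem 3.1, independently across bins. Call the resulting image $\mathbf W$, and let $\boldsymbol\xi$ be standard white Gaussian noise on the bins.

**Corollary 3.3.** Assume the hypotheses of Theorem 3.1. Unless all $d_k$ vanish, assume also that $\sigma$ is $C^2$, with $1/\sigma$, $\sigma'$ and $\sigma''$ bounded, on an interval containing the intensities. Then
$$d_{\rm TV}\big(\mathbf W,\ \mu(\bar y)+\boldsymbol\xi\big)\le\Delta:=N\delta+C'm\Big(\sum_kd_k^4\Big)^{1/2}, \tag{5}$$
where $C'$ depends only on these bounds.

Let $\mathbf D$ be any measurable denoising filter. Project each pixel of $\mathbf D(\mathbf W)$ onto $\mu(Y_*)$ and apply $\mu^{-1}$, obtaining $\hat y$. If $\bar y_*$ is the projection of $\bar y$ onto $Y_*$, then for all $s>0$,
$$P\big\{(1-\eta)\sqrt m\,\|\Gamma(\hat y)-\Gamma(\bar y_*)\|_2>s\big\}\le P\big\{\|\mathbf D(\mu(\bar y)+\boldsymbol\xi)-\mu(\bar y)\|_2>s\big\}+\Delta. \tag{6}$$

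So the error bounds of a filter under Gaussian noise carry over to the declipped estimate, measured on the scale $\Gamma$. No assumption on the filter is needed.

## 4. Examples

**Affine variance.** Let $\sigma^2=ay+b$ with $b>0$ and $a+b>0$, and let $Y=\{y:ay+b>0\}$. At an infinite end, the ratio in the second condition of Definition 2.1 tends to $\frac12$, or to $0$ if $a=0$. At a finite end it tends to $-\infty$. The first condition also holds, so both ends are saturating. Theorem 3.1 therefore covers all models of [1, Proposition A.3.6] wherever $\sigma>0$.

**Models with a nonmonotone expectation.** Every positive $C^1$ function is admissible on a compact interval. This includes $\sigma(y)=e^y/4$, for which [1] shows that $E\{\tilde z\}$ is not monotone. The other counterexample $\sigma(y)=\sqrt{5y-4}$ of [1] is admissible on $[y_1,\infty)$ for every $y_1>0.8$.

**Extension of the range.** For constant $\sigma$, the set $\{m\omega\ge CL\}$ is $[-\sigma u_*,1+\sigma u_*]$, where
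$$u_*^2=2\log(m/L)-\log\log(m/L)+O(1)\qquad\text{as }m/L\to\infty.$$
Replacing $C$ by a small constant changes only the $O(1)$ term. By (4), both displayed terms are therefore optimal. For $\sigma^2=ay+b$ with $a,b>0$, the upper endpoint of this set is asymptotic to $2a\log(m/L)$.

**A single smooth image.** Sample a Hölder function of exponent $\beta\in(\frac12,1]$ on a square grid of $n$ pixels, with $\sigma$ as in Corollary 3.3. Take $\delta=n^{-2}$ and square bins of $m\asymp\log n$ pixels. Then $d_k=O((m/n)^{\beta/2})$, and
$$\Delta=O\big(n^{1/2-\beta}(\log n)^{\beta+1/2}\big)\to0.$$

## 5. Discussion and conclusions

For admissible $\sigma$, the number $\log(1/\delta)$ governs both the bin size needed for Gaussianity to accuracy $\delta$ and the depth of saturation that can be declipped without substantial loss.

The result has several limitations. The constant $C$ is not evaluated and may be large, and no experiments are reported. The noise is heteroskedastic Gaussian before clipping, with $\sigma$ known. An endpoint in $[0,1]$ at which $\sigma$ vanishes must be cut off, as must an unbounded end on which $\sigma$ grows linearly. For a single image, the output has the resolution of the bins, and (5) is informative only for collections of bins that avoid edges. The best constant in the transition region $m\omega\asymp L$ remains open.

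## A. Appendix

The first part below produces a Gaussian variable from a Poisson family of small numbers. The next two construct suitable statistics of clipped data. The last two prove the results of Section 3. Positive constants $c,C$ may change from line to line.

We use the Hoeffding and Bernstein inequalities [14]. For the mean $\bar x$ of $n$ Bernoulli($p$) variables we also use
$$P\{\bar x\le p/2\}\le e^{-np/8},\qquad P\{\bar x\ge s\}\le(ep/s)^{ns}\quad(s>p). \tag{7}$$
If $Z$ is the sum of the points of a finite Poisson process on $[0,\epsilon]$, and $E\{Z\}\le S\le1$, then
$$P\{Z>S+\kappa\}\le e^{-\kappa^2/(4\epsilon)},\qquad0<\kappa<1. \tag{8}$$
This follows from $E\{e^{sZ/\epsilon}\}\le e^{(s+s^2)S/\epsilon}$ with $s=\kappa/2$.

### A.1. A nearly positive kernel

For finitely many real numbers $\alpha_i$, define
$$k(w)=\prod_i\Big(1-\alpha_i\frac d{dw}\Big)\phi(w).$$
Integration by parts gives, for complex $s$,
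$$\int e^{sw}k(w)\,dw=e^{s^2/2}\prod_i(1+s\alpha_i). \tag{9}$$
In particular, $\int k=1$. We write $k_+$ and $k_-$ for the positive and negative parts.

**Lemma A.1.1.** Let $0<\kappa<1$. If $\sum\alpha_i^2\le1-\kappa$ and $|\alpha_i|\le\varepsilon\le\varepsilon_0(\kappa)$, then $\int k_-\le Ce^{-c/\varepsilon^2}$, with constants depending only on $\kappa$.

*Proof.* Put $U=\kappa/(8\varepsilon)$. For $|u|\le U$, let
$$K(u)=\frac{u^2}2+\sum\log(1+u\alpha_i),\qquad\beta_i=\frac{\alpha_i}{1+u\alpha_i}.$$
Then $|\beta_i|\le2\varepsilon$ and $\sum\beta_i^2\le(1-\kappa)/(1-\kappa/8)^2\le1-\kappa/2$. Hence $v=K''(u)=1-\sum\beta_i^2\ge\kappa/2$. Fourier inversion of (9) gives
$$k(w)=\frac{e^{K(u)-uw}}{2\pi}\int e^{it(K'(u)-w)}F(t)\,dt,\qquad F(t)=e^{-t^2/2}\prod_j(1+it\beta_j)e^{-it\beta_j}. \tag{10}$$

We have $e^{-t^2/2}\le|F(t)|\le e^{-vt^2/2}$. The phase of $F$ is $\sum(\arctan t\beta_j-t\beta_j)$, which is at most $\varepsilon|t|^3$ in absolute value. Therefore
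$$\int\operatorname{Re}F\ge\int\big(e^{-t^2/2}-\tfrac12\varepsilon^2t^6e^{-vt^2/2}\big)dt=\sqrt{2\pi}\big(1-\tfrac{15}2\varepsilon^2v^{-7/2}\big)>0$$
for small $\varepsilon$. Choosing $u$ with $K'(u)=w$ shows that $k>0$ on $[K'(-U),K'(U)]$.

For $w>K'(U)$, formula (10) with $u=U$ gives $|k(w)|\le(\pi\kappa)^{-1/2}e^{K(U)-Uw}$. Moreover,
$$K(U)-UK'(U)=-\int_0^UuK''(u)\,du\le-\kappa U^2/4.$$
The left tail is treated with $u=-U$. Integrating both tails yields $\int k_-\le2(\pi\kappa)^{-1/2}U^{-1}e^{-\kappa U^2/4}$. $\square$

**Lemma A.1.2.** Let $0<\kappa<\frac12$ and $\varepsilon\le\varepsilon_0(\kappa)$. Let $(\alpha_i)$ be a Poisson process with finite intensity measure $\Lambda$ on $[-\varepsilon,\varepsilon]$, and suppose that $S=\int\alpha^2d\Lambda\le1-2\kappa$. Draw $V$ from the density $k_+/\int k_+$ if $\sum\alpha_i^2\le1-\kappa$, and from $\phi$ otherwise. Then, with $\theta=\int\alpha\,d\Lambda$,
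$$d_{\rm TV}\big(V,\mathcal N(\theta,1)\big)\le Ce^{-c/\varepsilon^2},$$
where the constants depend only on $\kappa$.

*Proof.* A Poisson process satisfies $E\{\prod(1+g(\alpha_i))\}=\exp\int g\,d\Lambda$ for bounded $g$. Together with (9) and Plancherel's identity, this gives for real $u$
$$E\int k(w)^2e^{2u(w-\theta)}dw=\frac1{2\pi}\int e^{u^2-t^2+(u^2+t^2)S}dt=\frac{e^{u^2(1+S)}}{2\sqrt{\pi(1-S)}}.$$
Take $u=\pm1$ and apply Cauchy–Schwarz with the weight $\cosh2(w-\theta)$. It follows that $E\{\|k\|_1^2\}\le C$. We may thus average (9) at $s=it$, obtaining $e^{it\theta-t^2/2}$. Hence $E\{k(w)\}=\phi(w-\theta)$.

Let $k^*$ be the density from which $V$ is drawn, and let $\mathcal B=\{\sum\alpha_i^2>1-\kappa\}$. Outside $\mathcal B$ we have $\|k^*-k\|_1\le2\int k_-$. Consequently,
$$\|E\{k^*\}-\phi(\cdot-\theta)\|_1\le Ce^{-c/\varepsilon^2}+P\{\mathcal B\}+\big(P\{\mathcal B\}\,E\{\|k\|_1^2\}\big)^{1/2}.$$
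By (8), $P\{\mathcal B\}\le e^{-\kappa^2/(4\varepsilon^2)}$. $\square$

### A.2. Information in a clipped sample

Define
$$T=\big(1_{\{\tilde z<1\}},\,1_{\{\tilde z>0\}},\,\tilde z,\,\tilde z^2\big),\qquad\mathbf t(y)=E\{T\}.$$
Both lie in the convex set $Q=\{x\in[0,1]^4:x_1+x_2\ge1\}$. The first two coordinates of $\mathbf t$ are $p$ and $q$.

**Lemma A.2.1.** There is a continuous vector function $\mathbf v$ with $\ell=\langle\mathbf v(y),T-\mathbf t(y)\rangle$. The curve $\mathbf t$ is injective and $C^1$, and $\langle\mathbf v,\mathbf t'\rangle=I>0$. Moreover,
$$\max\{|p'|,|q'|\}\le E\{|\ell|\}\le2\sqrt{\omega I}. \tag{11}$$

*Proof.* Take densities with respect to Lebesgue measure on $(0,1)$ plus unit masses at 0 and 1. The log-density is quadratic on $(0,1)$ and has two further values at the endpoints. It is therefore an affine function of $T$, with coefficients that are $C^1$ in $y$. This gives $\mathbf v$ and justifies differentiation under the expectation. In particular, $\mathbf t'=E\{\ell T\}$ and $\langle\mathbf v,\mathbf t'\rangle=I$.

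On $(0,1)$ the score equals
$$\ell^\circ=\big(\xi+\sigma'(\xi^2-1)\big)/\sigma,$$
a nonzero polynomial, so $I>0$. If $\mathbf t(y)=\mathbf t(y')$, the log-likelihood ratio has the same expectation under both laws. Their symmetrized Kullback–Leibler divergence then vanishes. The two normal densities agree on $(0,1)$, and so $y=y'$.

The first inequality in (11) is immediate. For the second, $\ell$ has mean zero and is constant on $\{\tilde z=1\}$. Hence $E\{|\ell|\}\le2E\{|\ell|1_{\{\tilde z<1\}}\}\le2\sqrt{pI}$. The same argument applies to $q$. $\square$

**Lemma A.2.2.** At a saturating upper end, $p\to0$, eventually $p'<0$, and $p'^2/(pI)\to1$. The reflected statement holds at a saturating lower end.

*Proof.* Put $u=(y-1)/\sigma$. Then $p=\Phi(-u)\to0$ and $u'=(1-u\sigma')/\sigma$. By (1), eventually $u'>0$ and $1+|u\sigma'|\le C(1-u\sigma')$. Also, $-p'/p=u'\phi(u)/\Phi(-u)\ge uu'$. Decomposing the variance of $\ell$ gives
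$$I=\frac{p'^2}{p(1-p)}+p\operatorname{var}\{\ell\mid\tilde z<1\}.$$
Since $\ell=E\{\ell^\circ\mid\tilde z\}$, the last variance is at most $\operatorname{var}\{\ell^\circ\mid z<1\}$.

Given $z<1$, write $\xi=-u-\rho$. The density of $\rho\ge0$ is proportional to $e^{-u\rho-\rho^2/2}$, so $\rho$ is stochastically smaller than an exponential variable of rate $u$. Up to an additive constant, $\sigma\ell^\circ=-\rho+\sigma'(2u\rho+\rho^2)$. Thus, for large $u$,
$$\operatorname{std}\{\ell^\circ\mid z<1\}\le C\,\frac{1+|u\sigma'|}{u\sigma}\le C\,\frac{u'}u.$$
It follows that $pI/p'^2=(1-p)^{-1}+O(u^{-4})$. $\square$

### A.3. Decomposition into scales

It suffices to prove Theorem 3.1 for $\eta<1/16$, with $10\eta$ in place of $\eta$ in the conclusion.

By Lemma A.2.2 we can fix $r\in(0,1/16]$ with $2r<\sup\omega$ and the following properties. At a closed upper end, $\{p\le2r\}$ is empty. At a saturating upper end, it is an interval reaching that end, on which
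$$-p'\ge(1-\eta)\sqrt{pI}. \tag{12}$$
We require the reflected properties for $q$. Such an $r$ exists because $p$ is bounded below once a neighborhood of a saturating upper end is removed, and likewise for $q$.

Let $J\ge1$ and $B\ge2$ be integers with $A:=Br\ge1$. For $|j|\le J$, set
$$r_j=4^{-|j|}r,\qquad n_j=4^{|j|}B,\qquad\text{so that }n_jr_j=A.$$
In this part, constants do not depend on $B$, $J$, $j$ or $y$.

**The outer scales.** Let $\chi(s)=\min\{1,\max\{0,2-s\}\}$. For $1\le j\le J$, define $f_j$ by $f_j(0)=0$ and
$$f_j'(s)=\frac{\chi(s/r_j)-\chi(s/r_{j+1})}{\sqrt{s\vee r_J}}\quad(j<J),\qquad f_J'(s)=\frac{\chi(s/r_J)}{\sqrt{s\vee r_J}}.$$
These derivatives sum to $\chi(s/r_1)/\sqrt{s\vee r_J}$. Each is bounded by $Cr_j^{-1/2}$ and has Lipschitz constant at most $Cr_j^{-3/2}$. Put
$$G_j(x)=-f_j(x_1),\qquad G_{-j}(x)=f_j(x_2).$$

**The central scale.** Let $\chi_0=1-\chi(p/r_1)-\chi(q/r_1)\in[0,1]$. We need $G_0\in C^1(\mathbb R^4)$ such that
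$$\nabla G_0(\mathbf t(y))=\chi_0(y)\,\mathbf v(y)/\sqrt{I(y)}\qquad(y\in Y), \tag{13}$$
and such that $G_0$ is constant, with zero gradient, on each of the disjoint sets $Q\cap\{x_1\le r_1/2\}$ and $Q\cap\{x_2\le r_1/2\}$.

We use Whitney's extension theorem [15]. It states that continuous data $G,\mathbf g$ on a compact set are the values and gradient of a $C^1$ function, provided that
$$G(x')-G(x)-\langle\mathbf g(x),x'-x\rangle=o(|x'-x|)$$
uniformly on the set.

The set $Y_0=\{\omega\ge r_1/2\}$ is a compact interval. On $\mathbf t(Y_0)$, prescribe the gradient (13) and, as values, a primitive of $\chi_0\sqrt I$. On the two sets above, prescribe zero gradient and the values at the upper and lower ends of $Y_0$, respectively. By Lemma A.2.1, $\mathbf t$ is bi-Lipschitz on $Y_0$, and the values and gradient are compatible along it. This gives Whitney's condition on the arc. Near either of the two sets the data are constant, because $\chi_0=0$ where $\omega\le r_1$. Hence $G_0$ exists, and (13) holds on all of $Y$.

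The construction has the following properties, together with their reflections:

- The oscillation of $G_j$ on $Q$ is at most $Cr_j^{1/2}$.
- For $j\ge1$, $G_j$ is constant with zero gradient on $\{x_1\ge2r_j\}$.
- For $0\le j<J$, $G_j$ is constant with zero gradient on $Q\cap\{x_1\le r_j/8\}$.

**The block statistics.** Let $\bar T$ be the average of $T$ over a block of $n_j$ samples. Define
$$\Psi_j=G_j(\bar T),\qquad M_j(y)=E\{\Psi_j\},\qquad M=\sum_{|j|\le J}M_j,\qquad h_j=\langle\nabla G_j(\mathbf t),T-\mathbf t\rangle.$$
The function $M$ is bounded and $C^1$. The sum $h=\sum h_j$ equals
$$h=\chi_0\frac\ell{\sqrt I}-\chi(p/r_1)\frac{T_1-p}{\sqrt{p\vee r_J}}+\chi(q/r_1)\frac{T_2-q}{\sqrt{q\vee r_J}}.$$
Write $\vartheta=\min\{1,\sqrt{\omega/r_J}\}$. The triangle inequality in $L^2$ and (12) give
$$E\{h^2\}\le1,\qquad E\{h\ell\}\ge(1-\eta)\,\vartheta\sqrt I. \tag{14}$$

**Lemma A.3.1.** If $B$ is large enough, depending only on $\sigma$, $Y$ and $\eta$, then for all $J$ and $y$:

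(a) $M'\ge(1-2\eta)\,\vartheta\sqrt I$;

(b) for every $j$, the remainder $R_j=\Psi_j-G_j(\mathbf t)-\langle\nabla G_j(\mathbf t),\bar T-\mathbf t\rangle$ satisfies $n_jE\{R_j^2\}\le(\eta/40)^2$.

*Proof.* Here $o(1)$ refers to $B\to\infty$ and is uniform in $J$ and $y$. Let $\varpi$ be the modulus of continuity of $\nabla G_0$ on $[0,1]^4$.

(a) For the central scale, let $\Sigma$ be the sum of $T$ over all samples of the block except the first. With $T$ and $\ell$ referring to the first sample,
$$M_0'=B\,E\big\{\big[G_0((\Sigma+T)/B)-G_0(\Sigma/B)\big]\ell\big\}.$$
The mean value theorem, independence, and (11) give
$$|M_0'-E\{h_0\ell\}|\le2E\{|\ell|\}\,E\big\{\varpi(|\Sigma/B-\mathbf t|+2/B)\big\}=o(1)\sqrt{\omega I}.$$

For $j\ge1$ we have $M_j=-F_j(p)$, where $F_j$ is the Bernstein polynomial of $f_j$ of degree $n_j$. Thus
$$F_j'(p)=E\{f_j'((Z+U)/n_j)\},$$
with $Z$ binomial$(n_j-1,p)$ and $U$ independent and uniform on $[0,1]$. If $p\le8r_j$, the Lipschitz bound gives
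$$|F_j'(p)-f_j'(p)|\le Cr_j^{-3/2}\big(\sqrt{p/n_j}+1/n_j\big)\le C(Ar_j)^{-1/2}.$$
If $p>8r_j$, then $f_j'(p)=0$, and (7) gives $|F_j'(p)|\le Cr_j^{-1/2}e^{-Ap/(16r_j)}$.

In the first case $r_j\ge(p\vee r_J)/8$, and in the second $p>r_J$. Summing over the geometric sequence $r_j$ therefore yields
$$\sum_{j\ge1}|F_j'(p)-f_j'(p)|=o(1)\,(p\vee r_J)^{-1/2}.$$
Multiply by $|p'|\le2\sqrt{\omega I}$, and treat $j<0$ by reflection. Both $\sqrt\omega$ and $\sqrt{\omega/(p\vee r_J)}$ are at most $\vartheta$. Hence $|M'-E\{h\ell\}|=o(1)\,\vartheta\sqrt I$, and (14) proves (a).

(b) For $j=0$, use $|R_0|\le\varpi(|\bar T-\mathbf t|)\,|\bar T-\mathbf t|$ and $E\{|\bar T-\mathbf t|^4\}\le C/B^2$. Cauchy–Schwarz gives $BE\{R_0^2\}=o(1)$.

For $j\ge1$ and $p\le8r_j$, we have $|R_j|\le Cr_j^{-3/2}(\bar T_1-p)^2$. Since $E\{(\bar T_1-p)^4\}\le3p^2/n_j^2+p/n_j^3$, it follows that $n_jE\{R_j^2\}\le C/A$.

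For $p>8r_j$, the remainder is at most $Cr_j^{1/2}$ and vanishes unless $\bar T_1<2r_j$. By (7), $n_jE\{R_j^2\}\le CAe^{-A}$. Negative indices follow by reflection. $\square$

Define the *level* of $x\in Q$ by
$$\iota(x)=\begin{cases}\max\{j\le J:x_1\le r_j,\ j\ge1\},&x_1\le r_1,\\-\max\{j\le J:x_2\le r_j,\ j\ge1\},&x_2\le r_1,\\0,&\text{otherwise.}\end{cases}$$

**Lemma A.3.2.** Let $i=\iota(\mathbf t(y))$, $|\hat\imath-i|\le1$, and $|j-\hat\imath|\ge6$. Then $h_j=0$, and $G_j(\mathbf t(y))$ equals a constant $c_j$ determined by $j$ and $\hat\imath$. Moreover,
$$P\{\Psi_j\ne c_j\}\le2^{-AD_j/8},$$
where $D_j=|j|$ if $ij<0$, and $D_j=|j-i|$ otherwise.

*Proof.* If $0\le j<\hat\imath$, let $c_j$ be the value of $G_j$ on $Q\cap\{x_1\le r_j/8\}$. If $j>\max\{0,\hat\imath\}$, let it be the value on $\{x_1\ge2r_j\}$. Define the remaining constants by reflection. We may assume that $i\ge0$, and we note that $|j-i|\ge5$.

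If $j\ge i+5$, then $p>r_{i+1}=4^{D_j-1}r_j$. The first inequality in (7) gives $P\{\bar T_1<2r_j\}\le e^{-AD_j/8}$.

If $0\le j\le i-5$, then $p\le4^{-D_j}r_j$. The second inequality gives
$$P\{\bar T_1>r_j/8\}\le(8e\,4^{-D_j})^{A/8}\le2^{-AD_j/8}.$$

If $j<0$, then either $i=0$, $|j|\ge5$ and $q>r_1$, or $i\ge1$ and $q\ge\frac12$. In both situations $q/r_j\ge\max\{4,D_j\}$, so $P\{\bar T_2<2r_j\}\le e^{-AD_j/8}$.

In each case, $\mathbf t(y)$ itself lies in the set where $G_j=c_j$ and $\nabla G_j=0$. $\square$

### A.4. Proof of Theorem 3.1

Fix $B$ as in Lemma A.3.1, and large enough for (17) below. Let $J$ be the largest integer with $4^J\le m/(C_1L)$, where $C_1$ is chosen last. For $m\ge4C_1L$ we have $J\ge1$ and $r_J\le C_1L/m$. Put
$$s=\sqrt{(1-8\eta)m},\qquad\mu=sM,\qquad Y_*=\{\omega\ge r_J\}.$$
By the choice of $r$, the set $Y_*$ is a nonempty compact interval. Lemma A.3.1(a) gives $\mu'\ge(1-10\eta)\,\vartheta\sqrt{mI}$, which proves (3) and the last assertion of the theorem.

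It remains to construct $W$. We first assume an unlimited supply of samples, and use fresh samples for every block. Constants may now depend on $B$, except in (17). None depends on $C_1$, $m$, $\delta$ or $y$.

*Step 1: locating the level.* Average $T$ over $\lfloor\eta m\rfloor$ samples, and let $\hat\imath$ be the level of this average. By Bernstein's inequality, its first two coordinates differ from $p$ and $q$ by at most $(p\vee r_J)/2$ and $(q\vee r_J)/2$, except with probability $Ce^{-cm4^{-J}}$. On that event $|\hat\imath-i|\le1$. We condition on such an outcome.

*Step 2: the active scales.* Call $j$ *active* if $|j-\hat\imath|\le5$, and let $n$ be the largest active $n_j$. Given a block of $n$ samples, divide it, for each active $j$, into sub-blocks of size $n_j$, and average $\Psi_j$ over them. Let $\Psi$ be the sum of these averages over the active $j$.

Then $E\{\Psi\}$ is the sum of the active $M_j$, and $\Psi$ ranges over an interval of length at most $Cn^{-1/2}$. By Lemma A.3.2, the active $h_j$ sum to $h$. Thus $\Psi$ is a constant, plus the average of $h$ over $n$ samples, plus at most eleven averaged remainders. From (14) and Lemma A.3.1(b),
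$$\operatorname{var}\{\Psi\}\le(1+11\eta/40)^2/n\le(1+\eta)/n.$$

Let $\hat c$ be the average of $\lfloor\eta m/n\rfloor$ copies of $\Psi$. By Hoeffding's inequality, $|\hat c-E\{\Psi\}|^2\le\eta/n$, except with probability $Ce^{-cm4^{-J}}$. Conditioning on this as well, a fresh copy satisfies
$$E\{(\Psi-\hat c)^2\}\le(1+2\eta)/n. \tag{15}$$

*Step 3: the Poisson marks.* Put $\lambda=(1-4\eta)m/n$. Draw a Poisson($\lambda$) number of copies of $\Psi$, and record for each the mark $s(\Psi-\hat c)/\lambda$. For each inactive $j$, put
$$\gamma_j=\frac\eta{10}\big(2^{-|j-\hat\imath|}+2^{-|j|}+2^{|j|-J}\big),\qquad\lambda_j=\frac{\gamma_jm}{n_j}.$$
Independently draw a Poisson($\lambda_j$) number of copies of $\Psi_j$, with marks $s(\Psi_j-c_j)/\lambda_j$. Note that $\sum\gamma_j\le\eta$.

The marks form a Poisson process. Its intensity $\Lambda$ satisfies
$$\int\alpha\,d\Lambda=\mu(y)-s\Big(\hat c+\sum_{j\ \rm inactive}c_j\Big). \tag{16}$$
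The subtracted quantity is known from the data, and $\mu$ does not depend on $\hat\imath$ or $\hat c$.

By (15), the active marks contribute at most
$$\frac{(1-8\eta)(1+2\eta)}{1-4\eta}\le1-2\eta$$
to $\int\alpha^2d\Lambda$. For inactive $j$ we have $\gamma_j\ge(\eta/20)2^{-D_j}$. Also $D_j\ge1$, and each value of $D_j$ occurs at most three times. By Lemma A.3.2, the inactive marks contribute at most
$$\sum_j\frac{Cr_jn_j}{\gamma_j}\,2^{-AD_j/8}\le\frac{CA}\eta\sum_{D\ge1}2^{D-AD/8}\le\eta. \tag{17}$$
The constant here is independent of $B$, so the last inequality holds for large $B$. Hence $\int\alpha^2d\Lambda\le1-\eta$.

An active mark is at most $C\sqrt{n/m}$ in absolute value. An inactive one is at most $C2^{|j|}/(\gamma_j\sqrt m)$. Since $n\le n_J$ and $\gamma_j\ge(\eta/10)2^{|j|-J}$, all marks are bounded by
$$\varepsilon=C2^J/\sqrt m\le C/\sqrt{C_1L}.$$

*Step 4: the output.* Apply Lemma A.1.2 to the marks with $\kappa=\eta/2$, and set
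$$W=V+s\Big(\hat c+\sum_{j\ \rm inactive}c_j\Big).$$
By (16), the conditional law of $W$ is within $Ce^{-cm4^{-J}}$ of $\mathcal N(\mu(y),1)$.

*Step 5: the number of samples.* Steps 1 and 2 use at most $2\eta m$ samples. The number used in Step 3 is a Poisson sum with jumps at most $n_J$ and mean at most $(1-3\eta)m$. By (8), it exceeds $(1-2\eta)m$ with probability at most $e^{-\eta^2m/(4n_J)}$. In that case we output $W=0$, so the transformation never needs more than $m$ samples.

The errors add up to at most $Ce^{-cm4^{-J}}\le Ce^{-cC_1L}$. Since $L\ge\log2$, a sufficiently large $C_1$ makes this at most $\delta$. It also ensures $\varepsilon\le\varepsilon_0(\kappa)$ and $\eta m/n_J\ge2$. This proves (2). $\square$

### A.5. Proofs of Theorem 3.2 and Corollary 3.3

*Proof of Theorem 3.2.* (a) The square root of the density of $\tilde z$ moves on the unit sphere of $L^2$ with speed $\sqrt I/2$. The Hellinger affinity of the laws at $y$ and $y'$ is therefore at least $\cos(h/(2\sqrt m))$.

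Affinity is multiplicative over independent samples and cannot decrease under a transformation. Changing either law by $\delta$ in total variation changes it by at most $\sqrt{2\delta}$. Finally, the affinity of the two normal laws is $\exp(-(\nu(y)-\nu(y'))^2/8)$.

(b) Let $P_y$ be the law of $W$, and let $P_\infty$ be its law when all inputs equal 1. Then
$$P_y\ge(1-p(y))^mP_\infty\ge e^{-2mp(y)}P_\infty,\qquad d_{\rm TV}(P_{y'},P_\infty)\le mp(y')\le\delta.$$

Put $D=|\nu(y')-\nu(y)|$. Apply these relations to the half-line that starts at distance $\sqrt L$ from $\nu(y')$, on the side away from $\nu(y)$. We obtain
$$e^{-D\sqrt L}\,\Phi(-\sqrt L)\ge\Phi(-\sqrt L-D)\ge e^{-2mp(y)}\Phi(-\sqrt L)-3\delta.$$
For small $\delta$ we have $\Phi(-\sqrt L)\ge6\delta^{5/8}$, and by assumption $e^{-2mp(y)}\ge\delta^{1/4}$. Hence
$$e^{-D\sqrt L}\ge e^{-2mp(y)}\big(1-\tfrac12\delta^{1/8}\big).$$
Taking logarithms gives (4). $\square$

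*Proof of Corollary 3.3.* If all $d_k$ vanish, (5) follows from (2). Otherwise we may assume that $m(\sum d_k^4)^{1/2}$ is smaller than a fixed small constant, since (5) is trivial in the opposite case. Clipping cannot increase total variation. It thus suffices to compare the shuffled unclipped samples with independent samples at the intensities $\bar y(k)$.

Consider one bin, with intensities $y_1,\dots,y_m$, mean $\bar y$ and deviation $d$. Let $\pi_y$ be the density of $\mathcal N(y,\sigma^2(y))$. For $|y-\bar y|\le c$, the mapping $y\mapsto\pi_y/\pi_{\bar y}$ has bounded first and second derivatives in $L^2(\pi_{\bar y})$. Indeed, the ratio of the variances is close to 1, and the derivatives of $\pi_y$ are $\pi_y$ times polynomials in $\xi$ with bounded coefficients.

The functions $g_i=\pi_{y_i}/\pi_{\bar y}-1$ have mean zero and satisfy
$$\|g_i\|\le Cd,\qquad\Big\|\frac1m\sum_ig_i\Big\|\le Cd^2.$$
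The second bound holds because the first-order terms cancel.

The likelihood ratio of the shuffled bin is the average, over permutations $\tau$, of $\prod_j(1+g_{\tau(j)}(z_j))$. Expand the product. Terms involving different sets of coordinates are orthogonal, so the $\chi^2$ divergence is at most
$$m(Cd^2)^2+\sum_{l\ge2}\binom ml(Cd)^{2l}\le C'm^2d^4.$$
The quantity $1+\chi^2$ is multiplicative over bins, and $d_{\rm TV}\le\frac12\sqrt{\chi^2}$. Together with (2), this proves (5).

For (6), note that $\mu(\bar y_*)$ is the projection of $\mu(\bar y)$ onto $\mu(Y_*)$, because $\mu$ is increasing. Projection does not increase distances, and $\mu'\ge(1-\eta)\sqrt m\,\Gamma'$ on $Y_*$. Hence, in every bin,
$$(1-\eta)\sqrt m\,|\Gamma(\hat y)-\Gamma(\bar y_*)|\le|\mathbf D(\mathbf W)-\mu(\bar y)|.$$
Now take norms and apply (5). $\square$
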